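# How Much Complementarity Can a Few Attributes Produce?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lanier, Large and Quah model demand for very many indivisible goods as a logit choice among bundles, with utility quadratic in $K$ latent attributes. We ask how much complementarity the quasi-linear version of this model can produce when attribute vectors have length at most $R$. Our bounds hold for any number of goods, at all prices and tastes.

The largest eigenvalue of the Slutsky matrix, normalized to have unit diagonal, is at most a constant times $K(1+R^2)$. This order is attained for every $K$ and $R$.

The log co-purchase lift of two goods is at most $9\sqrt K R^2$ in absolute value. For $K\ge36$ and $R\ge4$, two identical goods can attain this order. Cosine dissimilarity, scaled by the lengths of the two attribute vectors, is a ceiling on log lift up to an explicit error. For almost every attribute matrix with at least $K+2$ goods, every pair of goods are complements at some prices and tastes and substitutes at others.

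**JEL classification:** C25, D11, D12

**Keywords:** bundle choice, complementarity, latent attributes, cosine similarity, indivisible goods

## 1 Introduction

Lanier, Large and Quah (2022), henceforth LLQ, describe each of $L$ goods by a vector of $K$ attributes, with $K$ far smaller than $L$. Their model is meant to be tractable and still allow rich cross-price effects. We ask how large those effects can be.

Two goods interact directly through the inner product of their attribute vectors. They also interact through every other good, because buying them changes what else is worth buying. With thousands of goods, this second channel could in principle be arbitrarily strong.

A bakery shows how it works. There is one attribute, bread, and a customer who buys $a$ units and spends $m$ has base utility $5a-a^2-m$. Two kinds of roll each contain one unit, and both are so dear that she seldom buys them. Their *lift* is the probability that she buys both, divided by the product of the probabilities that she buys each. Table 1 reports it for three assortments.

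| Also on sale | Lift of the rolls | The rolls are |
|---|---|---|
| Nothing | 0.14 | substitutes |
| Bread cut to order, at 1 per unit | 0.59 | substitutes |
| Loaves of two units, at 2 each | 1.95 | complements |

Table 1: Two goods with identical attributes, in the limit as their prices grow.

In the last row, two rolls can replace a loaf, while one roll leaves the customer with too little bread or too much. An indivisible third good has turned identical goods into complements.

We show that such effects do not accumulate with $L$. Let $R$ bound the lengths of the attribute vectors. Cross-price effects can multiply own-price effects by a factor of order $K(1+R^2)$, and no more (Theorem 1). For a pair of goods, the direct interaction is at most $2R^2$, and the rest of the assortment can magnify this bound only by a factor of order $\sqrt K$ (Theorems 2 and 3).

Theorems 2–4 also address a remark in LLQ's conclusion, that cosine dissimilarity seems related to price complementarity. The cosine determines an interval of possible log lifts, up to an error caused by indivisibility. It does not generally determine the sign.

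Section 2 reviews earlier work and Section 3 sets out the model. Section 4 treats the whole demand system and Section 5 treats pairs of goods. Proofs are in the Appendix.

## 2 Literature

### 2.1 Complementarity and latent attributes

Gentzkow (2007) studies complementarity in discrete choice among bundles. Ruiz, Athey, and Blei (2020) and Kumar, Eckles, and Aral (2020) build measures of it from product embeddings. LLQ link price complementarity to joint purchase, as in Proposition 1(i) below. Our pairwise measure is a money-metric one in the spirit of Samuelson (1974). It is also the pointwise mutual information that Levy and Goldberg (2014) connect to negative sampling.

### 2.2 Correlation bounds and rounding

With quantities restricted to zero or one, the model is an Ising model. The closest result to Theorem 1 is that of Mikulincer and Sohn (2025). For $K=1$ and $R^2\le L^{-\varepsilon}$, they show that the top eigenvalue of the correlation matrix is $1+o(1)$ as $L$ grows. Guo, Spielman, and Zhang (2026) obtain a spectral gap at any rank when the entrywise hyperbolic tangent of the interaction matrix has top eigenvalue below one. Neither paper covers unbounded quantities or attribute vectors of arbitrary length. Theorem 1 covers both and finds the exact order.

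Our main tool, Lemma 1, is an approximate lattice version of Prékopa's (1973) theorem, with an error like that in Starr (1969). Barvinok (2007) proves approximate log-concavity for counts of integer flows. We combine three existing ideas:

- the coordinate-by-coordinate discrete Prékopa–Leindler arguments of Klartag and Lehec (2019), Halikias, Klartag, and Slomka (2021) and Gozlan et al. (2021);
- the online vector balancing of Kulkarni, Reis, and Rothvoss (2024) and Aden-Ali (2026);
- the digit-by-digit rounding of Lovász, Spencer, and Vesztergombi (1986), through which Akbas and Sra (2026) also track entropy.

Comparing two independent draws to cancel linear terms is classical (Lebowitz, 1974), and Paliy and Sohn (2026) use it to bound covariances. The density bound in Lemma 5 is a lattice analogue of Ball's (1989) bound on sections of the cube. Its proof borrows the comparison of level sets with large-deviation costs from Latała and Wojtaszczyk (2008).

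## 3 The model

Good $\ell$ has attribute vector $\alpha_\ell\in\mathbb R^K$, with $\|\alpha_\ell\|\le R$ in the Euclidean norm. Write $A=[\alpha_1,\dots,\alpha_L]$. At prices $p\in\mathbb R^L_{++}$, the consumer buys $q\in\mathbb N_0^L$ with probability proportional to

$$\exp\big(b'Aq-\|Aq\|^2-d_1p'q\big),\tag{1}$$

where $b\in\mathbb R^K$ and $d_1>0$. This is LLQ's standard Qua model with $d_2=d_3=0$. We drop their sign restriction on the first attribute, which serves only to sign the $d_3$ term. Our extremal examples can be rotated to satisfy it.

Let $S$ be the Slutsky matrix, with entries $S_{ij}=\partial E[q_i]/\partial p_j$. Goods $i$ and $j$ are *complements* if $S_{ij}<0$ and *substitutes* if $S_{ij}>0$.

**Definition 1** *The* price multiplier *is*

$$\Lambda=\max_{u\ne0}\ \frac{u'Su}{\sum_\ell u_\ell^2S_{\ell\ell}}.$$

Thus a small uniform discount on a group of goods raises the group's unit sales by at most $\Lambda$ times the sum of the own-price effects. We always have $1\le\Lambda\le L$.

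**Definition 2** *The* log lift *of two bundles $x,y\in\mathbb N_0^L$ is*

$$\Gamma(x,y)=\ln\frac{P(q\ge x+y)}{P(q\ge x)\,P(q\ge y)}.$$

When $x$ and $y$ contain different goods, the numerator is the probability of buying both. Write $\Gamma_{ij}=\Gamma(e_i,e_j)$ for single units of distinct goods.

A consumer who enters the shop already holding attributes $a$ has, up to a constant, expected maximum utility

$$V(a)=\ln\sum_{q\in\mathbb N_0^L}\exp\big(b'(a+Aq)-\|a+Aq\|^2-d_1p'q\big).$$

We say that goods are *priced out* when their prices tend to infinity with everything else fixed. Then $V$ decreases pointwise to the corresponding function for the remaining goods.

**Proposition 1**

*(i) $S=-d_1\operatorname{Cov}(q)$. Hence $\Lambda$ is the largest eigenvalue of the correlation matrix of $q$.*

*(ii) $\Gamma(x,y)=V(Ax+Ay)-V(Ax)-V(Ay)+V(0)$.*

*(iii) If a set of goods containing $i$ and $j$ is priced out, then $-S_{ij}/(d_1E[q_i]E[q_j])\to e^{\lim\Gamma_{ij}}-1$.*

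By (ii), $\Gamma(x,y)/d_1$ is the increase in willingness to pay for $y$ caused by a gift of $x$, with all other purchases free to adjust. By (iii), for seldom-bought goods the sign of $\Gamma_{ij}$ decides whether they are complements.

## 4 The price multiplier

**Theorem 1** *Let $\Lambda^*(K,R)$ be the supremum of $\Lambda$ over all $L$, all $A$ with columns of length at most $R$, and all $b$, $d_1$ and $p$. There is an absolute constant $C$ such that, for every $K\ge1$ and $R>0$,*

$$\tfrac1{91}K(1+R^2)\ \le\ \Lambda^*(K,R)\ \le\ CK(1+R^2).$$

*The lower bound uses only uniform discounts on groups of goods.*

The two terms have different sources. The attributes can tie $K$ goods together in nearly fixed proportions, which gives $\Lambda\approx K$ however small $R$ is. Indivisible goods can also leave the consumer torn between two plans whose attributes are of order $\sqrt KR$ apart. Many minor goods then move together as she switches plans, which gives order $KR^2$.

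It follows that the number of attributes alone does not limit complementarity. With $K=1$, the multiplier is unbounded as $R$ grows. Conversely, exhibiting a given multiplier $\Lambda$ requires $K(1+R^2)\ge\Lambda/C$, however many goods the model contains.

## 5 Cosines and complementarity

Put $\Delta=3KR^2$.

**Theorem 2** *Let $\alpha=Ax$ and $\beta=Ay$ be nonzero, and let $\varphi$ be the angle between them. For all $L$, $b$, $d_1$ and $p$,*

$$-(1+\cos\varphi)\|\alpha\|\|\beta\|-\mathcal E\ \le\ \Gamma(x,y)\ \le\ (1-\cos\varphi)\|\alpha\|\|\beta\|+\mathcal E,$$

*where*

$$\mathcal E=\min\Big\{2\Delta,\ \ 4\sqrt\Delta\,\min(\|\alpha\|,\|\beta\|),\ \ 4\big(\sqrt{2\Delta}+\Delta\big)\|\alpha\|\|\beta\|\Big\}.$$

*In particular, $|\Gamma_{ij}|\le9\sqrt KR^2$ for any two goods.*

The error is small relative to $\|\alpha\|\|\beta\|$ in two cases: when $KR^2$ is small, and when $\|\alpha\|\|\beta\|$ is large relative to $KR^2$. In these cases cosine dissimilarity, $1-\cos\varphi$, is essentially a ceiling on complementarity. The next result shows that the interval cannot be shortened and that the error is needed.

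**Theorem 3**

*(i) Let $K\ge2$, let $\alpha,\beta\ne0$ make angle $\varphi$, and let $\gamma/(\|\alpha\|\|\beta\|)\in[-1-\cos\varphi,\,1-\cos\varphi]$. There are three-good models with $\alpha_1=\alpha$, $\alpha_2=\beta$ and $\alpha_3$ arbitrarily short in which $\Gamma_{12}$ is arbitrarily close to $\gamma$.*

*(ii) Let $R\ge4$ and $r>0$. There is a model, and bundles $x,y$ of different goods with $Ax=Ay$ and $\|Ax\|=r$, such that*

$$\Gamma(x,y)\ \ge\ 4\ln\cosh\big(r\sqrt KR/16\big)-r^2/2.$$

*If $r\le R$, then $x$ and $y$ can be single units.*

In (ii) the cosine is one, so all of the complementarity is due to $\mathcal E$. Suppose $K\ge36$, and recall that $4\ln\cosh t\ge4t-3$. Then:

- $r=\sqrt KR/4$ gives $\Gamma\ge KR^2/64$;
- $r=R$ gives $\Gamma\ge\sqrt KR^2/8$;
- small $r$ gives $\Gamma\ge r^2KR^2/256$.

So for $K\ge36$ and $R\ge4$, each of the three terms in $\mathcal E$ is attained up to a constant. The largest log lift of two goods is then of exact order $\sqrt KR^2$.

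Theorem 3 chooses the other goods. In LLQ, however, $A$ is fixed while tastes and prices vary. Even then, complementarity is not a property of the pair.

**Theorem 4** *Let $L\ge K+2$. For Lebesgue-almost every $A$ and every pair $i\ne j$, there is a $(b,p)$ at which $i$ and $j$ are complements and another at which they are substitutes.*

In the aggregate, similarity does indicate substitution.

**Proposition 2** *In every model (1),*

$$0\ \le\ \sum_i\|\alpha_i\|^2|S_{ii}|-\sum_{i\ne j}\alpha_i'\alpha_j\,S_{ij}\ \le\ d_1K(1+6R^2).$$

When the first sum is large, the second must be nearly as large. Weighted by inner products, cross-price effects are then positive on balance.

## 6 Conclusion

In the quasi-linear LLQ model, the room for complementarity is set by the number and length of the attributes, and adding goods does not enlarge it beyond the bounds above. The cosine of two attribute vectors limits their lift, but it does not classify them as complements or substitutes.

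Our bounds are worst-case bounds. Their constants are too large to constrain LLQ's estimates numerically. We have not determined the exact order of $\mathcal E$ for small $R$, and we have not treated the nonlinear expenditure terms $d_2$ and $d_3$.

## 7 Appendix

Throughout, $H$ is Shannon entropy in nats, and $C_0,C_1,\dots$ are absolute constants.

**Proof of Proposition 1.** Since $b'a-\|a\|^2\le\|b\|^2/4$ and prices are positive, $q$ has exponential tails. Differentiating (1) gives (i). Substituting $q=x+\tilde q$ gives

$$P(q\ge x)=\exp\big(V(Ax)-V(0)-d_1p'x\big),\tag{2}$$

which proves (ii). As goods are priced out, $V$ stays uniformly bounded above and has a finite pointwise limit. So (2) gives $E[q_i]=\sum_{k\ge1}P(q_i\ge k)\sim P(q_i\ge1)$, and likewise $E[q_iq_j]\sim P(q_i\ge1,q_j\ge1)$. With (i), this proves (iii). ∎

### 7.1 Near concavity

Call $w:\mathbb Z\to[0,\infty)$ *log-concave* if its support is a nonempty interval on which $\ln w$ is concave.

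**Lemma 1** *Let $w_1,\dots,w_L$ be summable and log-concave, and let*

$$F(a)=\ln\sum_{q\in\mathbb Z^L}e^{-\|a+Aq\|^2}\prod_\ell w_\ell(q_\ell).$$

*For every finite convex combination $\bar a=\sum_j\lambda_ja_j$, we have $\sum_j\lambda_jF(a_j)\le F(\bar a)+3KR^2$. Hence the least concave majorant $W$ of $F$ satisfies $F\le W\le F+3KR^2$.*

The proof uses three further lemmas. The first rests on Theorem 1 of Aden-Ali (2026), which states the following. A randomized algorithm can assign signs $\epsilon_t$ to vectors $v_t$ in the unit ball of $\mathbb R^K$, each on arrival, so that for every fixed sequence $\sum_t\epsilon_tv_t$ is a sum of three coupled standard Gaussian vectors. In particular, $E\|\sum_t\epsilon_tv_t\|^2\le9K$. (Theorem 1 of Kulkarni, Reis, and Rothvoss (2024) gives this with a larger constant, which suffices for every order of magnitude in this paper.)

**Lemma 2** *There are a random seed $\omega$ and signs $\epsilon_\ell(\chi_1,\dots,\chi_{\ell-1};\omega)\in\{-1,1\}$ such that, for each fixed $\chi\in\{0,1\}^L$, every sign has mean zero and*

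$$E\Big\|\sum_\ell\chi_\ell\,\epsilon_\ell(\chi_{<\ell};\omega)\,\alpha_\ell\Big\|^2\le9KR^2.$$

**Proof.** Take the sign that the algorithm would give to $\alpha_\ell/R$ after receiving $\chi_1\alpha_1/R,\dots,\chi_{\ell-1}\alpha_{\ell-1}/R$. Multiply all signs by one independent fair sign. ∎

**Lemma 3** *If $X:(0,1)\to\mathbb Z$ is nondecreasing with finitely many values, then under Lebesgue measure*

$$H(X)=\iint_{0<s<t<1}\frac{\min\{1,X(t)-X(s)\}}{t-s}\,ds\,dt.$$

**Proof.** Let $h(r)=-r\ln r$. A level interval $(x,y)$ of $X$ contributes

$$\int_x^y\!\!\int_y^1\frac{dt\,ds}{t-s}=h(y-x)+h(1-y)-h(1-x).$$

Summing over level intervals, the last two terms telescope to zero. ∎

**Lemma 4** *Let $\mu_1,\dots,\mu_N$ be finitely supported laws on $\mathbb Z^L$, and let $\lambda_j\in2^{-n}\mathbb N_0$ sum to one. There are jointly distributed $X^j\sim\mu_j$ and $M\in\mathbb Z^L$ such that, with $Y=\sum_j\lambda_jX^j$:*

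*(i) $|M_\ell-Y_\ell|<1$ for all $\ell$, and $E[M\mid Y]=Y$;*

*(ii) $E\|A(M-Y)\|^2\le3KR^2$;*

*(iii) $H(M)\ge\sum_j\lambda_jH(X^j)$.*

**Proof.** Let $t_1,\dots,t_L$ be independent and uniform on $(0,1)$. Let $X^j_\ell$ be the $t_\ell$-quantile of the conditional law, under $\mu_j$, of coordinate $\ell$ given $X^j_{<\ell}$. Take independent seeds $\omega=(\omega_1,\dots,\omega_n)$ from Lemma 2.

We remove the binary digits of $Y$ one at a time. Put $Y^{(n)}=Y$. For $k=n,\dots,1$, put

$$\chi^k_\ell=2^kY^{(k)}_\ell\bmod2,\qquad \epsilon^k_\ell=\epsilon_\ell(\chi^k_{<\ell};\omega_k),\qquad Y^{(k-1)}_\ell=Y^{(k)}_\ell+2^{-k}\chi^k_\ell\epsilon^k_\ell .$$

Then $Y^{(k)}\in2^{-k}\mathbb Z^L$. Let $M=Y^{(0)}$.

Given $t$ and $\omega_{k+1},\dots,\omega_n$, the vector $\chi^k$ is fixed. The increments are therefore martingale differences, and $E\|A(M-Y)\|^2\le9KR^2\sum_k4^{-k}$. This proves (i) and (ii).

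Step $k$ adds $2^{-k}\mathbf 1\{\epsilon^k_\ell=1\}$ to coordinate $\ell$ and rounds down to a multiple of $2^{-(k-1)}$. Composing the steps gives

$$M_\ell=\lfloor Y_\ell+\theta_\ell\rfloor,\qquad\theta_\ell=\sum_{k=1}^n2^{-k}\mathbf 1\{\epsilon_\ell^k=1\}.$$

Both $\theta_\ell$ and $M_{<\ell}$ are functions of $(t_{<\ell},\omega)$. Given $t_{<\ell}$, the digits of $\theta_\ell$ are independent and fair. So for $y\le y'$ in $2^{-n}\mathbb Z$,

$$E\big[\min\{1,\lfloor y'+\theta_\ell\rfloor-\lfloor y+\theta_\ell\rfloor\}\,\big|\,t_{<\ell}\big]=\min\{1,y'-y\}.$$

Given $(t_{<\ell},\omega)$, the variables $M_\ell$ and $X_\ell^j$ are nondecreasing functions of $t_\ell$. Apply Lemma 3 to $M_\ell$, average over $\omega$, use the concavity of $\min\{1,\cdot\}$, and apply Lemma 3 to each $X^j_\ell$. This gives

$$H(M_\ell\mid M_{<\ell})\ \ge\ H(M_\ell\mid t_{<\ell},\omega)\ \ge\ \sum_j\lambda_jH(X^j_\ell\mid X^j_{<\ell}).$$

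Summing over $\ell$ proves (iii). ∎

**Proof of Lemma 1.** By monotone convergence we may assume finite supports. By continuity we may then assume dyadic $\lambda_j$. Let $g_\ell$ be the piecewise linear interpolation of $\ln w_\ell$, which is concave.

For any random $X$ in the product of the supports, Gibbs' inequality gives

$$F(a)\ \ge\ H(X)+\sum_\ell Eg_\ell(X_\ell)-E\|a+AX\|^2,\tag{3}$$

with equality when the law of $X$ is proportional to the summand of $F(a)$. Let $\mu_j$ be that law at $a_j$, and apply Lemma 4. By (i), $M$ lies in the product of the supports, and

$$Eg_\ell(M_\ell)=Eg_\ell(Y_\ell)\ge\sum_j\lambda_jEg_\ell(X^j_\ell).$$

By (i), (ii) and convexity,

$$E\|\bar a+AM\|^2=E\|\bar a+AY\|^2+E\|A(M-Y)\|^2\le\sum_j\lambda_jE\|a_j+AX^j\|^2+3KR^2.$$

Insert these bounds and (iii) into (3), with $a=\bar a$ and $X=M$. ∎

### 7.2 Proof of the upper bound in Theorem 1

Draw $q$ and $\tilde q$ independently from (1). Put $s=q+\tilde q$ and $z=(q-\tilde q)/2$. Then $\operatorname{Var}(u'q)=2E(u'z)^2$ for every $u$. It therefore suffices to prove, for each $s$, that

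$$E_s(u'z)^2\le CK(1+R^2)\sum_\ell u_\ell^2E_sz_\ell^2,\tag{4}$$

where $E_s$ conditions on $s$.

Fix $s$, discard goods with $s_\ell=0$, and put $r_\ell=s_\ell/2$. Let $\nu=\otimes_\ell\nu_\ell$, where $\nu_\ell$ is uniform on $\{-r_\ell,-r_\ell+1,\dots,r_\ell\}$. The variance of $\nu_\ell$ is $r_\ell(r_\ell+1)/3$, which lies in $[r_\ell^2/3,\,r_\ell^2]$.

Given $s$, prices and tastes cancel. The law of $z$ is $\nu$ reweighted by $e^{-\|\tilde Az\|^2}$, where $\tilde A=\sqrt2A$ has columns $\tilde\alpha_\ell$. This law is symmetric. The next lemma lets us remove the reweighting at a cost that does not depend on $L$.

**Lemma 5** *Let $D=C_0K+24KR^2$, with $C_0\ge1$ large enough. If each $\phi_\ell$ is concave with $|\phi_\ell|\le1$ on the support of $\nu_\ell$, then*

$$E_s\exp\sum_\ell\phi_\ell(z_\ell)\ \le\ e^{D}\prod_\ell E_\nu e^{\phi_\ell(z_\ell)}.$$

**Proof.** Let $\rho=\otimes_\ell\rho_\ell$, with $\rho_\ell\propto e^{\phi_\ell}\nu_\ell$. Let $X=\tilde Az+\zeta$, where $\zeta\sim N(0,I/2)$ is independent of $z$. Write $f_\nu$ and $f_\rho$ for the density of $X$ when $z\sim\nu$ and $z\sim\rho$. The claim is equivalent to $f_\rho(0)\le e^Df_\nu(0)$.

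Lemma 1 applies to both $\ln f_\nu$ and $\ln f_\rho$, with error $\delta=6KR^2$. Put

$$\Sigma=\tfrac12I+\sum_\ell r_\ell^2\tilde\alpha_\ell\tilde\alpha_\ell'.$$

*Step 1: a lower bound for $f_\nu(0)$.* As $f_\nu$ is even, Lemma 1 gives $f_\nu(0)\ge e^{-\delta}\sup f_\nu$. The covariance of $f_\nu$ is at most $\Sigma$. So its differential entropy, which is at least $-\ln\sup f_\nu$, is at most that of $N(0,\Sigma)$. Hence

$$f_\nu(0)\ge e^{-\delta}(2\pi e)^{-K/2}(\det\Sigma)^{-1/2}.\tag{5}$$

*Step 2: a convex approximation to $-\ln f_\rho$.* Let $f^*=\max f_\rho$, attained at $x_0$. Let $\psi$ be $\ln f^*$ minus the least concave majorant of $\ln f_\rho$. Then $\psi$ is convex and nonnegative, $\psi(x_0)=0$, and

$$f^*e^{-\psi-\delta}\le f_\rho\le f^*e^{-\psi}.$$

With $J=\int e^{-\psi}$, this gives $f^*J\le e^\delta$. Since $\psi(x_0+y/2)\le\psi(x_0+y)/2$, we have $\int e^{-\psi/2}\le2^KJ$. Therefore $E_\rho e^{\psi(X)/2}\le2^Ke^\delta$.

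Let $Q$ be any other law of $(z,\zeta)$, at relative entropy $\kappa$ from $\rho\otimes N(0,I/2)$. Jensen's and Gibbs' inequalities give

$$\tfrac12\psi(E_QX)\le\tfrac12E_Q\psi(X)\le\kappa+K\ln2+\delta.\tag{6}$$

*Step 3: moving the mean.* Let $m_\ell$ and $v_\ell$ be the mean and variance of $\rho_\ell$. Since $\rho_\ell\ge e^{-2}\nu_\ell$, we have $v_\ell\ge r_\ell^2/23$.

For $y\in\mathbb R^K$ put $\xi_\ell=r_\ell\tilde\alpha_\ell'y$, and let $\mathcal Y=\{y:|\xi_\ell|\le1/46\text{ for all }\ell\}$. For $y\in\mathcal Y$, reweight $\rho_\ell$ by the nonnegative factor

$$1+\xi_\ell r_\ell(z_\ell-m_\ell)/v_\ell.$$

This moves its mean by $\xi_\ell r_\ell$. The relative entropy is at most the chi-squared divergence, $\xi_\ell^2r_\ell^2/v_\ell\le23\xi_\ell^2$. Also shift $\zeta$ by $y/2$, at relative entropy $\|y\|^2/4$.

In total the mean of $X$ moves by $\Sigma y$, and $\kappa\le23\,y'\Sigma y$. By (6),

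$$\psi(E_\rho X+\Sigma y)\le46\,y'\Sigma y+2K\ln2+2\delta\qquad\text{for }y\in\mathcal Y.$$

Integrating over $\mathcal Y$,

$$J\ge4^{-K}e^{-2\delta}(\pi/46)^{K/2}(\det\Sigma)^{1/2}\,P(y\in\mathcal Y),\qquad y\sim N(0,\Sigma^{-1}/92).$$

*Step 4: the Gaussian probability.* Now $\xi_\ell$ has variance $\tau_\ell/92$, where $\tau_\ell=r_\ell^2\tilde\alpha_\ell'\Sigma^{-1}\tilde\alpha_\ell\le1$ and $\sum_\ell\tau_\ell\le K$. Gaussian tail bounds give $P(|\xi_\ell|\le1/46)\ge e^{-C_1\tau_\ell}$.

Šidák's (1967) inequality says that centred jointly Gaussian variables satisfy $P(|\xi_\ell|\le c\text{ for all }\ell)\ge\prod_\ell P(|\xi_\ell|\le c)$. So $P(y\in\mathcal Y)\ge e^{-C_1K}$, and

$$f_\rho(0)\le f^*\le e^\delta/J\le e^{C_2K+3\delta}(\det\Sigma)^{-1/2}.$$

Dividing by (5) proves the lemma, since $4\delta=24KR^2$. ∎

**Proof of (4).** We first show that

$$E_s(u'z)^2\le13D\sum_\ell u_\ell^2r_\ell^2.\tag{7}$$

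Scale $u$ so that $\sum_\ell u_\ell^2r_\ell^2=D$. Form $\tilde u$ by setting to zero the entries with $|u_\ell|r_\ell>1$. Then $|(u-\tilde u)'z|\le D$.

Apply Lemma 5 with $\phi_\ell=\tilde u_\ell z_\ell$, for which $E_\nu e^{\phi_\ell}\le e^{\tilde u_\ell^2r_\ell^2/2}$. By symmetry, $E_s\cosh(\tilde u'z)\le e^{3D/2}$. Since $\cosh\sqrt x$ is convex in $x$, Jensen's inequality gives

$$\big(E_s(\tilde u'z)^2\big)^{1/2}\le\tfrac32D+\ln2\le\tfrac52D.$$

So $E_s(u'z)^2\le(7D/2)^2\le13D^2$, which is (7).

Next let $\mathcal B=\{\ell:E_sz_\ell^2<r_\ell^2/10\}$. Apply Lemma 5 with $\phi_\ell=-z_\ell^2/r_\ell^2$ on $\mathcal B$, and $\phi_\ell=0$ elsewhere. As $e^{-x}\le1-0.6x$ on $[0,1]$, we have $E_\nu e^{\phi_\ell}\le e^{-1/5}$ on $\mathcal B$. Jensen's inequality gives $-|\mathcal B|/10\le D-|\mathcal B|/5$, so $|\mathcal B|\le10D$.

Finally, use the Cauchy–Schwarz inequality on $\mathcal B$ and (7) on its complement:

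$$E_s(u'z)^2\le2|\mathcal B|\sum_{\ell\in\mathcal B}u_\ell^2E_sz_\ell^2+260D\sum_{\ell\notin\mathcal B}u_\ell^2E_sz_\ell^2\le260D\sum_\ell u_\ell^2E_sz_\ell^2.$$

This proves (4). ∎

### 7.3 Proofs of Theorem 2 and Proposition 2

We have $V(a)=\|b\|^2/4+F(a-b/2)$, where $F$ is as in Lemma 1 with $w_\ell(k)=e^{-d_1p_\ell k}\mathbf 1\{k\ge0\}$. So the least concave majorant $W$ of $V$ satisfies $V\le W\le V+\Delta$.

Let $E_a$ and $\operatorname{Cov}_a$ refer to the law of $q$ proportional to the summand of $V(a)$. Then

$$V(a+z)-V(a)=(b-2a)'z-\|z\|^2+\ln E_ae^{-2z'Aq},\qquad\nabla^2V(a)=-2I+4\operatorname{Cov}_a(Aq).\tag{8}$$

In particular, $V(a)+\|a\|^2$ is convex. Now $W(a)$ is the supremum of $\sum_j\lambda_jV(a+z_j)$ over convex combinations with $\sum_j\lambda_jz_j=0$. So $W(a)+\|a\|^2$ is convex too. Being also concave, $W$ is differentiable, and

$$V(a+z)-V(a)\le\nabla W(a)'z+\Delta.\tag{9}$$

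**Lemma 6** *For every $a$ and every orthogonal projection $\Pi$ of rank $k$,*

$$\operatorname{tr}\operatorname{Cov}_a(\Pi Aq)\le\big(\sqrt\Delta+\sqrt{k/2}\big)^2.$$

**Proof.** By (8) and (9), there is a vector $m$ with $E_ae^{-2z'(Aq-m)}\le e^{\|z\|^2+\Delta}$ for all $z$. Average over $z\sim N(0,s\Pi/2)$, where $0<s<1$. This gives

$$E_ae^{s\|\Pi(Aq-m)\|^2}\le e^\Delta(1-s)^{-k/2}.$$

By Jensen's inequality and $-\ln(1-s)\le s/(1-s)$,

$$E_a\|\Pi(Aq-m)\|^2\le\frac\Delta s+\frac k{2(1-s)}.$$

Minimize over $s$. ∎

**Proof of Proposition 2.** The middle expression equals $d_1\operatorname{tr}\operatorname{Cov}(Aq)$. Apply Lemma 6 with $a=0$ and $\Pi=I$. ∎

**Proof of Theorem 2.** Write $\square G=G(\alpha+\beta)-G(\alpha)-G(\beta)+G(0)$, so that $\Gamma=\square V$. We must show that $|\square V+\alpha'\beta|\le\|\alpha\|\|\beta\|+\mathcal E$.

Suppose $G$ is smooth and $-2I\preceq\nabla^2G\preceq\kappa I$, with $\kappa\ge0$. Then $\nabla^2G+I$ has operator norm at most $1+\kappa$, so

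$$|\square G+\alpha'\beta|=\Big|\int_0^1\!\!\int_0^1\alpha'\big(\nabla^2G(s\alpha+t\beta)+I\big)\beta\,ds\,dt\Big|\le(1+\kappa)\|\alpha\|\|\beta\|.\tag{10}$$

By (8) and Lemma 6 with $k=1$, this applies to $V$ with $\kappa=4(\sqrt{2\Delta}+\Delta)$. That gives the third term of $\mathcal E$.

Applying (10) to mollifications of $W$ and taking limits gives $|\square W+\alpha'\beta|\le\|\alpha\|\|\beta\|$. Since $|\square(V-W)|\le2\Delta$, we obtain the first term.

Next, $V(a+z)-V(a)\ge\nabla V(a)'z-\|z\|^2$. Comparing with (9) and optimizing over $z$ gives $\|\nabla V-\nabla W\|\le2\sqrt\Delta$. Hence $|\square(V-W)|\le4\sqrt\Delta\min(\|\alpha\|,\|\beta\|)$, which is the second term.

For single goods, $|\Gamma_{ij}|\le2R^2+4\sqrt{3K}R^2\le9\sqrt KR^2$. (If either attribute vector is zero, then $\Gamma_{ij}=0$.) ∎

### 7.4 Proofs of Theorems 3 and 4 and the lower bound in Theorem 1

The examples share one device. Let $B$ be a set of goods with linearly independent attribute vectors. Choose $v$ with $v'\alpha_\ell>0$ on $B$. Set $d_1p_\ell=v'\alpha_\ell$ on $B$, and $b=v+2c$. Then

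$$b'(a+A_Bq_B)-\|a+A_Bq_B\|^2-d_1p_B'q_B=v'a+\|c\|^2-\|a+A_Bq_B-c\|^2.\tag{11}$$

Replace $c$ by $c+nA_B\mathbf 1$ and let the integer $n$ tend to infinity. The sum over $\mathbb N_0^B$ increases to a sum over $\mathbb Z^B$. We then say that $B$ is *bought in bulk*.

If $B$ is the only set on sale, then $V(a)$ minus an affine function converges to $\ln\theta(a-c)$, where

$$\theta(x)=\sum_{k\in\mathbb Z^B}e^{-\|x+A_Bk\|^2}.$$

Affine terms do not affect $\Gamma$. In each example, other goods are priced out before any further limit is taken.

**Proof of Theorem 3(i).** Price out goods 1 and 2. Let good 3 be bought in bulk, with $\alpha_3=\eta w$ and $\|w\|=1$. As $\eta\to0$,

$$\eta\,\theta(x)\to\sqrt\pi\,e^{-\|x\|^2+(w'x)^2}.$$

So $\Gamma_{12}\to-2\alpha'\beta+2(w'\alpha)(w'\beta)$. Let $w$ make angle $t$ with $\alpha$, in a plane containing $\alpha$ and $\beta$. The limit is then $\|\alpha\|\|\beta\|(\cos(2t-\varphi)-\cos\varphi)$, which covers the stated interval as $t$ varies. ∎

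**Proof of Theorem 4.** Let $B$ consist of $K$ goods other than $i$ and $j$. For almost every $A$, the matrix $A_B$ is invertible, and neither $\xi'A_B^{-1}\alpha_i$ nor $\xi'A_B^{-1}\alpha_j$ is an integer for any nonzero $\xi\in\mathbb Z^K$.

Price out all goods outside $B$, and let $B$ be bought in bulk. With $x=-c$, the limit of $\Gamma_{ij}$ is

$$\gamma(x)=\ln\theta(x+\alpha_i+\alpha_j)-\ln\theta(x+\alpha_i)-\ln\theta(x+\alpha_j)+\ln\theta(x).$$

This function is continuous and $A_B\mathbb Z^K$-periodic, with mean zero.

The Fourier coefficients of $\theta$ are values of a Gaussian, so $\theta$ is not constant. Hence $\ln\theta$ has a nonzero Fourier coefficient at some $\xi\ne0$. The corresponding coefficient of $\gamma$ is this one multiplied by

$$\big(e^{2\pi\mathrm i\,\xi'A_B^{-1}\alpha_i}-1\big)\big(e^{2\pi\mathrm i\,\xi'A_B^{-1}\alpha_j}-1\big)\ne0.$$

So $\gamma$ is not identically zero, and it takes both signs. Choose $c$ to give either sign, fix $n$ large, and apply Proposition 1(iii). ∎

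**A model with two plans.** Let $R\ge4$, $r\ge0$ and $w=\mathbf 1/\sqrt K$. Let $K$ goods with attribute vectors $Re_1,\dots,Re_K$ be bought in bulk, with $v=w$. Add $N$ *minor* goods, each with attribute vector $\eta w$ and price $(\eta+\ln2)/d_1$, where $\eta^2=3/(4N)$. Take $c=\frac R2\mathbf 1+(\eta N+r)w$, and put

$$T=\eta\sum_{\ell\text{ minor}}(q_\ell-1),\qquad\vartheta(x)=\sum_{Y\in R(\mathbb Z+1/2)^K}e^{-\|x+Y\|^2}.$$

The function $\vartheta$ is continuous, even, periodic and positive.

Let $E^0$ treat the minor quantities as independent, with $P(q_\ell=k)=2^{-k-1}$. Each then has mean 1 and variance 2. By (11), in the bulk limit $V(a)$ is an affine function plus $\ln E^0\vartheta(a-rw+Tw)$. When $r=0$, the law of the minor quantities is this product law reweighted by $\vartheta(Tw)$.

As $N\to\infty$, $T$ converges in law under $E^0$ to $G\sim N(0,3/2)$, with bounded fourth moments. A Gaussian integral gives

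$$E\,\vartheta(x+Gw)=\tfrac12\sum_Y\exp\big(-\|x+Y\|^2+\tfrac34(w'(x+Y))^2\big).\tag{12}$$

Let $Y$ have the symmetric law proportional to the summand of (12) at $x=0$. We claim that

$$P\big(|w'Y|>\sqrt KR/4\big)>\tfrac12.\tag{13}$$

The point $Y=\frac R2\mathbf 1$ has weight $e^{-KR^2/16}$. The points with $|w'Y|\le\sqrt KR/4$ have total weight at most

$$e^{3KR^2/64}\Big(\sum_{k\text{ odd}}e^{-R^2k^2/4}\Big)^K\le e^{3KR^2/64}\big(3e^{-R^2/4}\big)^K.$$

The ratio of the second weight to the first is at most $(3e^{-9R^2/64})^K<1/2$, which proves (13).

**Proof of Theorem 3(ii).** Add two priced-out goods $i$ and $j$, each with attribute vector $rw/m$, where $m=\lceil r/R\rceil$. Let $x=me_i$ and $y=me_j$. By (12), the limit of $\Gamma(x,y)=V(2rw)-2V(rw)+V(0)$ is

$$2\ln E\cosh(r\,w'Y/2)-r^2/2.$$

By (13), this strictly exceeds

$$2\ln\frac{1+\cosh(r\sqrt KR/8)}2-\frac{r^2}2=4\ln\cosh\big(r\sqrt KR/16\big)-\frac{r^2}2.$$

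So the bound holds for suitable finite $N$, $n$ and prices. ∎

**Proof of the lower bound in Theorem 1.** First let $R\ge4$, and use the model with two plans at $r=0$. Let $u$ be the indicator of the minor goods, and let good 1 be one of them. Then

$$\Lambda\ge\frac{\operatorname{Var}(T)}{N\eta^2\operatorname{Var}(q_1)}.$$

Take the bulk limit and then let $N\to\infty$. Under $E^0$, $q_1$ and $T$ are asymptotically independent. As $\vartheta$ is bounded and continuous, the denominator tends to $3/2$.

The numerator tends to the variance of $G$ after reweighting by $\vartheta(Gw)$. This is the marginal law of $G$ under the joint weight $e^{-\|Y+Gw\|^2}$. Under that joint law, $Y$ has the law in (13) and $E[G\mid Y]=-\frac34w'Y$. So the numerator's limit is at least $\frac9{16}\cdot\frac{KR^2}{32}$. Hence

$$\Lambda^*\ge\tfrac3{256}KR^2>KR^2/90.$$

Next we show that $\Lambda^*\ge K$ for every $R>0$. This is trivial for $K=1$. Otherwise take $L=K$, $A=R(I-\mathbf 1\mathbf 1'/K)$, $b=0$ and $d_1p=\varepsilon\mathbf 1$. Write $q=n\mathbf 1+y$ with $\min_\ell y_\ell=0$.

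Then $n$ and $y$ are independent, and $n$ is geometric with ratio $e^{-K\varepsilon}$. Since $\|Ay\|^2\ge R^2\max_\ell y_\ell^2/2$, the second moments of $y$ stay bounded as $\varepsilon\to0$, while $\operatorname{Var}(n)\to\infty$. All correlations tend to one, and $u=\mathbf 1$ gives $\Lambda\to K$.

For $R<4$ we have $K\ge K(1+R^2)/17$. For $R\ge4$ we have $\max\{K,KR^2/90\}\ge K(1+R^2)/91$. This completes the proof. ∎
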